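# Deterministic Polynomial-Time Reconstruction of Depth-3 Circuits with Constant Top Fan-in in Every Characteristic

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time reconstruction algorithm for depth-3 circuits of constant top fan-in ($\Sigma\Pi\Sigma(k)$ circuits) over every finite field and every number field. If the degree-$d$ multiplication gates are pairwise at distance at least a constant times $\log d$, it recovers the circuit itself. Otherwise it outputs a generalized depth-3 circuit of top fan-in at most $k-1$, whose nonlinear parts depend on $O(\log d)$ linear forms and are given by small branching programs. The algorithm is deterministic, apart from factoring univariate polynomials over finite fields.

Saraf, Shringi and Varadarajan (ECCC 2025) obtained these two outcomes with a randomized quasipolynomial-time algorithm, in characteristic $0$ or greater than $d$, and with $(\log d)^{k^k}$ in place of $\log d$. We replace their vanishing spaces by *content ideals*, which also record how a polynomial vanishes along a subspace.

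## 1 Introduction

To *reconstruct* an arithmetic circuit is to find a circuit for a polynomial using only its values at chosen points. The reconstruction is *proper* if the output belongs to the class of the hidden circuit. This paper concerns $\Sigma\Pi\Sigma(k)$ circuits, which are sums of a constant number $k$ of products of linear forms.

**PIT for $\Sigma\Pi\Sigma(k)$ circuits.** Polynomial identity testing (PIT) for this class has followed two routes. One bounds the rank of identities [DS05, KS08, SS13]. In small characteristic that rank can be of order $\log d$, and the resulting tests are quasipolynomial. The other is the Chinese remaindering method of Kayal and Saxena [KS07]. Saxena and Seshadhri [SS11] turned it into a polynomial-time black-box test over every field. We carry the second method over to reconstruction.

**Reconstruction for $\Sigma\Pi\Sigma(k)$ circuits.** Shpilka [Shp07] treated $k=2$, and Karnin and Shpilka [KS09] treated every constant $k$, in time quasipolynomial in the degree and the field size. For large fields, Sinha gave randomized algorithms for $k=2$ [Sin16, Sin22], which take polynomial time when the rank is high. Saraf and Shringi [SS25] treated $k=3$ over $\mathbb R$ and $\mathbb C$. Efficient algorithms are also known for multilinear circuits [BSV21] and for sums of powers [KST26].

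The closest work is that of Saraf, Shringi and Varadarajan [SSV25]. Their algorithm handles every constant $k$ in randomized quasipolynomial time, in characteristic $0$ or greater than $d$. They leave derandomization and small characteristic as open problems.

**Our result (informal).** *The reconstruction theorem of [SSV25] holds in polynomial time, in every characteristic, and with a logarithmic distance threshold. Randomness is needed at most for univariate factoring.*

**Some definitions.** Write $C=T_1+\dots+T_k$, where each $T_i$ is a nonzero product of $d$ linear forms. Homogeneity is no loss of generality [SSV25, Lemma 3.2]. The *distance* $\operatorname{rank}(\operatorname{sim}(T_i+T_j))$ is the dimension spanned by the forms that have different multiplicities in $T_i$ and $T_j$.

A *generalized* $\Sigma\Pi\Sigma(k,d,r)$ circuit is a sum of at most $k$ terms $G_i\cdot h_i(\ell_{i1},\dots,\ell_{ir})$ of degree $d$. Here $G_i$ is a product of linear forms, the $\ell_{ij}$ are linear forms, and $h_i$ is any polynomial. An *algebraic branching program* (ABP) is an acyclic graph with affine forms on its edges. It computes the sum, over source-to-sink paths, of the product of the labels.

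### 1.1 Our Results

Put $L=\lceil\log_2 d\rceil+3$. For a finite field $\mathbb F$ let $b=\log|\mathbb F|$. For a number field, let $b$ bound the bit size of the field's description and of the circuit's coefficients. Number fields are our model for exact computation over $\mathbb R$ and $\mathbb C$.

**Theorem 1.1.** *Fix $k$, and let $\mathbb F$ be a finite field or a number field. There is an algorithm that takes $n$, $d$ and black-box access to an $n$-variate polynomial $f$ computed by a degree-$d$ $\Sigma\Pi\Sigma(k)$ circuit $T_1+\dots+T_k$ over $\mathbb F$. It runs in time $\mathrm{poly}(n,d,b)$, is deterministic apart from calls to univariate factoring over finite fields, and behaves as follows.*

1. *If $\operatorname{rank}(\operatorname{sim}(T_i+T_j))\ge 120k^5L$ for all $i\ne j$, it outputs $T_1,\dots,T_k$ as products of linear forms.*
2. *Otherwise it outputs a generalized $\Sigma\Pi\Sigma(k-1,d,k^{O(k)}L)$ circuit for $f$ over $\mathbb F$. Each $h_i$ is given by an ABP of polynomial size.*

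**Remark 1.2 (Randomness).** Over number fields the algorithm is deterministic. Over a finite field of characteristic $p$, Berlekamp's algorithms [Ber70] give deterministic time $\mathrm{poly}(n,d,b,p)$ or zero-error expected time $\mathrm{poly}(n,d,b)$. Some factoring is unavoidable, since the case $k=1$ includes finding the roots of a split univariate polynomial. If $\mathbb F$ is small, we query $f$ over an extension of size $\mathrm{poly}(n,d)$.

**Remark 1.3 (The output in case 2).** As in [SSV25], case 2 is improper. A polynomial in $O(\log d)$ variables can have $d^{\Omega(\log d)}$ monomials, which is why we give $h_i$ succinctly. Its monomials can be listed in additional time $\mathrm{poly}(n,b)\,d^{O(\log d)}$.

**Remark 1.4 (The threshold).** In fixed characteristic $p$, recovering the original gates requires distance $\Omega(\log d)$. Let $P(t)=\prod_v(t+v)$, where $v$ ranges over the $\mathbb F_p$-span of $z_1,\dots,z_m$. This polynomial is additive in $t$, so $P(x)=P(x-y)+P(y)$ for every $y$. These two gates have degree $p^m$ and distance $m+2$.

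**Outline of the paper.** Section 2 gives an overview and Section 3 collects tools. Section 4 develops content ideals and tight spaces, and Section 5 computes them. Section 6 uses them to isolate a gate. Section 7 recovers the circuit.

## 2 Proof Overview

The works [Sin22, SS25, SSV25] study spaces $Z$ of linear forms modulo which $f$ vanishes. We attach more information to $Z$. Regard $f$ as a polynomial whose coefficients are polynomials in the forms of $Z$. These coefficients generate the *content ideal* of $f$ along $Z$. We call $Z$ *tight* if no smaller space gives the same ideal.

The proof has four steps.

1. **Structure.** A tight space of constant dimension lies in the span of constantly many forms of the circuit. Moreover, no nonzero polynomial of degree below $\deg f$ lies in all the associated ideals. Both facts follow from the Chinese remaindering of [KS07, SS11]. Neither uses a rank bound, so no logarithm enters the dimension.
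2. **Computation.** An explicit substitution into constantly many variables preserves all these tight spaces. We sample them there by elimination and lift them back. They yield the linear factors of $f$, its essential variables, and an ABP.
3. **Isolation.** After clustering close gates, we list short sequences of linear forms along which the leading coefficient of $f$ comes from one cluster. Often the next form is the intersection of two tight spaces. In the remaining case, one cluster depends on few forms once the common factors are removed. We then locate the sequence through the Hilbert functions of linear sections of the content ideals.
4. **Gluing.** We recover a cluster from $O(\log d)$ of its projections, subtract it, and repeat. Guessing that many correct projections would take quasipolynomial time. We guess one, choose the others greedily, and correct the resulting errors.

Clustering and gluing come from [Shp07, KS09]. Solving in few variables, lifting, and intersecting spaces to obtain forms follow [Sin22, SS25, SSV25].

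## 3 Preliminaries

**Notation.** Let $\mathbb K$ be the algebraic closure of $\mathbb F$ and $S=\mathbb K[x_1,\dots,x_n]$. A *space* is a $\mathbb K$-space of linear forms. *Rational* means defined over $\mathbb F$. A space $W$ *avoids* $X$ if $W\cap X=0$. Spaces are *independent* if their sum is direct.

We write $\mathbb K[W]$ for the subring and $(W)$ for the ideal generated by $W$. The restriction of $g$ to the common kernel $W^\perp$ is $g\bmod W$. For a product $E$ of linear forms, $E^W$ is the product of its factors in $W$. The smallest space $X$ with $g\in\mathbb K[X]$ is $\operatorname{Ess}(g)$. It is rational when $g$ is, because $\mathbb F$ is perfect.

"Polynomial time" means deterministic polynomial time with the factoring calls of Theorem 1.1. Exponents may depend on the parameters declared constant.

### 3.1 Gates, Divisors and Flags

For nonzero homogeneous $C\in\mathbb F[x]$, let $\operatorname{Lin}(C)$ be the product of its rational linear factors, with multiplicity. Put $\operatorname{NonLin}(C)=C/\operatorname{Lin}(C)$. We call $C$ an *$r$-gate* if $\dim\operatorname{Ess}(\operatorname{NonLin}C)\le r$.

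A *point* is a nonzero linear form up to scaling. A *divisor* is a finitely supported integer function on points. Its *rank* is the dimension spanned by its support. The divisor of $C$ records the multiplicities in $\operatorname{Lin}(C)$. The *distance* of two gates is the rank of the difference of their divisors. The projection $\pi_We$ of a divisor discards the points in $W$ and adds the values of points that become equal modulo $W$.

A *flag* is a sequence $\lambda=(l_1,\dots,l_t)$ of independent forms. Given $g\neq0$, divide by the largest possible power of $l_1$ and restrict to $l_1=0$. Then do the same with $l_2$, and so on. The result is $\operatorname{lc}_\lambda(g)$, and the exponents form the vector $\operatorname{ord}_\lambda(g)$. With the lexicographic order, $\operatorname{ord}_\lambda$ is a valuation, and $\operatorname{lc}_\lambda$ is multiplicative. A linear form has nonzero order exactly when it lies in the span of $\lambda$.

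### 3.2 Known Results

Let $\rho_\beta$ be the substitution $x_j\mapsto\sum_{i=1}^m\beta^{ij}y_i$.

**Lemma 3.1 ([GR08]; see [KS08]).** *If $\dim Z\le m$, then $\rho_\beta$ is injective on $Z$ for all but at most $nm^2$ values of $\beta$.*

**Theorem 3.2 ([SS13]).** *Over any field, suppose that $k$ products of $d$ linear forms sum to zero and that no nonempty proper subset does. After their gcd is removed, their factors span fewer than $3k^2\log_2(2d)$ dimensions.*

### 3.3 Solving Systems in Constantly Many Variables

**Theorem 3.3 ([CG84, Chi86, Gri86]; see also [GH93]).** *Let a set $\Sigma$ over $\mathbb K$ be defined by a prenex first-order formula in constantly many variables. Its polynomials are given densely over an explicit finite extension of $\mathbb F$. In polynomial time one can:*

1. *write $\Sigma$ as a union of solution sets of systems of equations and inequations, whose number and degrees are polynomial in those of the input;*
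2. *list the isolated solutions of each system, each over an explicit finite extension.*

Rank conditions may appear in these formulas. Let $M$ be a matrix of polynomial size whose entries are polynomials in the variables. By Lemma 3.1, $\operatorname{rank}M\ge t$ exactly when $\det(A_\beta MA_{\beta'}^{\mathsf T})$ is a nonzero polynomial in $\beta,\beta'$. Here $A_\beta=(\beta^{ij})$ has $t$ rows. The coefficients of this determinant can be computed by interpolation.

We describe sets of spaces in the standard affine charts of the Grassmannian.

**Lemma 3.4.** *Given $\Sigma$ as above and $D$ in unary, one can compute in polynomial time a finite set $H\subseteq\Sigma$ containing all isolated points of $\Sigma$, such that every polynomial of degree at most $D$ vanishing on $H$ vanishes on $\Sigma$.*

*Proof.* Take $\Gamma\subset\mathbb K$ of sufficiently large polynomial size. For each way of fixing some coordinates (possibly none) to values in $\Gamma$, apply Theorem 3.3 to that slice of $\Sigma$. Let $H$ consist of all points listed. It contains the isolated points of every slice.

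Suppose $\deg Q\le D$ and $\Sigma\cap\{Q\ne0\}$ is nonempty. Go through the coordinates of this set in order. By Theorem 3.3(1), its projection to the current coordinate either is finite or misses only polynomially many values. In the latter case, fix the coordinate to a value of $\Gamma$ in the projection. The final set is nonempty, finite, and open in its slice. Its points are therefore in $H$. ∎

## 4 Structural Results about Content Ideals

### 4.1 Definitions

Complete a basis of a space $Z$ by variables $z$, and write $g=\sum_\alpha g_\alpha z^\alpha$ with $g_\alpha\in\mathbb K[Z]$. The *content ideal* $\operatorname{cont}_Z(g)\subseteq\mathbb K[Z]$ is generated by the $g_\alpha$. This is the classical content of a polynomial over a ring. Put $\langle g\rangle_Z=\operatorname{cont}_Z(g)S$.

For an ideal $I\subseteq\mathbb K[Z]$, we have $g\in IS$ if and only if every $g_\alpha$ lies in $I$. Thus $\langle g\rangle_Z$ is the smallest ideal generated in $\mathbb K[Z]$ that contains $g$. For homogeneous $g$ it has homogeneous generators of degree at most $\deg g$. We use three properties.

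- **(P1)** If $Z'\subseteq Z$, then $\langle g\rangle_Z\subseteq\langle g\rangle_{Z'}$.
- **(P2)** A form outside $Z$ is a nonzerodivisor modulo any ideal generated in $\mathbb K[Z]$, since it can be taken as $z_1$. Hence $\operatorname{cont}_Z(Eg)=E^Z\operatorname{cont}_Z(g)$ for any product $E$ of nonzero linear forms.
- **(P3)** If $g\in\mathbb K[X]$, then $\langle g\rangle_Z=\langle g\rangle_{Z\cap X}$. To see this, include among the $z$ a basis of a complement of $Z\cap X$ in $X$.

**Definition 1.** A space $Z$ is *tight* for $g$ if $\langle g\rangle_{Z'}\ne\langle g\rangle_Z$ for every proper subspace $Z'$. A family of spaces *pins* $g$ if no nonzero homogeneous polynomial of degree less than $\deg g$ lies in $\langle g\rangle_Z$ for all $Z$ in the family.

Every space contains a tight space with the same ideal $\langle g\rangle_Z$.

We need a class that is closed under the operations of our algorithm.

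**Definition 2.** A homogeneous $g\in\mathbb F[x]$ belongs to $\mathcal C(k,d)$ if there is a congruence over $\mathbb F$
$$\mu(w)\,E(x)\,g(x)\equiv T_1+\dots+T_k\pmod I .$$
Here $w$ is a tuple of extra variables, $I$ is a monomial ideal in $w$, and $\mu\notin I$ is a monomial. Also $E$ is a product of nonzero linear forms. Each $T_i$ is a scalar times a product of $\deg(\mu Eg)\le d$ linear forms in $(x,w)$. We include $g=0$ in the class.

Given such a congruence, a *$j$-flat* is a span of at most $j$ forms chosen among the $x$-parts of the factors of $E,T_1,\dots,T_k$. Flats are rational. For constant $j$ and $k$ there are polynomially many $j$-flats.

Every degree-$d$ $\Sigma\Pi\Sigma(k)$ polynomial is in $\mathcal C(k,d)$.

**Lemma 4.1.** *The class $\mathcal C(k,d)$ is closed under dividing by a rational linear factor, composing with a surjective rational linear map, and taking $\operatorname{lc}_\lambda$ for a rational flag. Multiplying by a rational linear form increases $d$ by at most one. For sums of polynomials of equal degree, both parameters add.*

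*Proof.* A linear factor of $g$ can be moved into $E$. A surjective map keeps the factors of $E$ nonzero. Multiplication is immediate.

For $\operatorname{lc}_l$, substitute $x=x'+w'v$, where $l(x')=0$, $l(v)=1$ and $w'$ is new. If $e=\operatorname{ord}_l(Eg)$, replace $\mu$, $I$, $E$ by $\mu w'^e$, $I+(w'^{e+1})$, $\operatorname{lc}_l(E)$.

For a sum, use disjoint extra variables. Multiply each congruence by the factor $\mu E$ of the other, and add. ∎

In the rest of this section, $0\ne g\in\mathcal C(k,d)$. The arguments apply equally when all coefficients lie in $\mathbb K$.

### 4.2 Pinning and Restriction

The first lemma is the Chinese remaindering step of [KS07, SS13].

**Lemma 4.2.** *Let $J$ be an ideal generated in $\mathbb K[Z]$, let $T$ be a product of linear forms, and suppose $P\notin J+(T)$. Then $P\notin J+(N)$ for some divisor $N\in\mathbb K[Z+\mathbb Kl]$ of $T$, where $l$ is zero or a factor of $T$.*

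*Proof.* Write $T=N_1\cdots N_tN_{t+1}$ with $N_{t+1}=T^Z$. Each other $N_j$ collects the factors proportional to one form $l_j$ modulo $Z$. Put $l_{t+1}=0$. Suppose $P\in J+(N_j)$ for all $j$.

Assume inductively that $P\equiv N_1\cdots N_{j-1}P'\pmod J$. The factors of $N_1\cdots N_{j-1}$ lie outside $Z+\mathbb Kl_j$, so (P2) gives $P'\in J+(N_j)$. The induction ends with $P\in J+(T)$, a contradiction. ∎

**Lemma 4.3.** *The $k$-flats pin $g$. Hence so do the tight spaces of dimension at most $k$.*

*Proof.* Let $P\neq0$ be homogeneous with $\deg P<\deg g$. Then $\mu EP\notin(I)$, and its degree is less than that of the $T_i$. Adding $T_i$ to a homogeneous ideal therefore cannot make $\mu EP$ a member.

Apply Lemma 4.2 to each nonzero $T_i$ in turn. We obtain a $k$-flat $\Phi$ and an ideal $J$ generated in $\mathbb K[w,\Phi]$ that contains $I$ and all $T_i$, but not $\mu EP$.

The ideal $\{Q\in S:\mu Q\in J\}$ is generated in $\mathbb K[\Phi]$, because membership can be checked coefficientwise in the complementary variables. It contains $Eg$ but not $EP$. So $EP\notin\langle Eg\rangle_\Phi=E^\Phi\langle g\rangle_\Phi$, and $P\notin\langle g\rangle_\Phi$. ∎

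The next lemma adapts the argument behind the identity test of [SS11].

**Lemma 4.4.** *Let $\rho$ be a linear substitution that is injective on $Z+\Phi$ for every $k$-flat $\Phi$. Then $\operatorname{cont}_{\rho Z}(\rho g)=\rho(\operatorname{cont}_Zg)$.*

*Proof.* The factors of $E$ outside $Z$ are mapped outside $\rho Z$. By (P2) we may replace $g$ by $Eg$ and assume $E=1$.

Let $I_0\subseteq\mathbb K[Z]$ be the ideal with $\rho(I_0)=\operatorname{cont}_{\rho Z}(\rho g)$. Clearly $I_0\subseteq\operatorname{cont}_Zg$. Suppose $g\notin I_0S$. Then $\mu g\notin J_0:=(I,I_0)$, since $I$ and $I_0$ involve disjoint variables.

Suppose the homogeneous ideal $J_{i-1}$ contains $T_1,\dots,T_{i-1}$ but not $\mu g$. If $\mu g\notin J_{i-1}+(T_i)$, Lemma 4.2 gives such an ideal $J_i=J_{i-1}+(N_i)$. Zero gates are skipped. This cannot happen for $i=k$. So for some $i$, homogeneity gives a scalar $\alpha$ with
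$$\mu g\equiv\alpha T_i\not\equiv0\pmod{J_{i-1}}.$$
The ideal $J_{i-1}$ is generated in $\mathbb K[Z^+]$, where $Z^+$ is spanned by $w$, $Z$ and a $(k-1)$-flat.

Extend $\rho$ by fixing $w$. It is injective on $Z^+$, so $\rho(T_i^{Z^+})$ is outside the ideal generated by $\rho(J_{i-1})$. The other factors of $T_i$ are mapped outside $\rho Z^+$. By (P2), $\rho(T_i)$ is outside that ideal, and hence so is $\mu\rho(g)$. This contradicts $\rho g\in(\rho(I_0))$. ∎

### 4.3 Tight Spaces Lie in Flats

The following lemma is analogous to [SSV25, Claim 6.10], which concerns rank-reducing spaces.

**Lemma 4.5.** *A tight space $Z$ of dimension at most $c$ lies in a $ck$-flat.*

*Proof.* Start with $\Psi=0$. While some $k$-flat $\Phi$ satisfies $(\Psi+\Phi)\cap Z\ne\Psi\cap Z$, add it to $\Psi$. This ends with a $ck$-flat $\Psi$. Write $Z=Z'\oplus Z''$ with $Z'=\Psi\cap Z$.

Reduction modulo $Z''$ is injective on $Z'+\Phi$ for every $k$-flat $\Phi$. By Lemma 4.4, $\operatorname{cont}_Z(g)$ reduces modulo $Z''$ to $\operatorname{cont}_{Z'}(g)$.

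Put $J=\operatorname{cont}_{Z'}(g)\mathbb K[Z]$. It contains $\operatorname{cont}_Z(g)$, and $J\cap(Z'')=(Z'')J$. Hence $J=\operatorname{cont}_Z(g)+(Z'')J$. The graded Nakayama lemma gives $J=\operatorname{cont}_Z(g)$. Since $Z$ is tight, $Z=Z'$. ∎

**Corollary 4.6.** *Suppose $\rho$ is injective on every $2ck$-flat. For each $t\le c$, the map $Z\mapsto\rho Z$ is a homeomorphism between the sets of $t$-dimensional tight spaces of $g$ and of $\rho g$.*

*Proof.* The $t$-dimensional spaces lying in some $ck$-flat form a projective algebraic set. On it $\rho$ induces an injective morphism, and hence a homeomorphism onto its image. By Lemma 4.5 this set contains the tight spaces of $g$, and its image contains those of $\rho g$. Lemma 4.4 applies to each member and to all its subspaces, so tightness is preserved in both directions. ∎

## 5 Algorithmically Computing Tight Spaces

Call a tight space *isolated* if it is an isolated point among the tight spaces of its dimension.

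**Theorem 5.1.** *Fix constants $c\ge k$. Given black-box access to $g\in\mathcal C(k,d)$, one can test in polynomial time whether $g=0$. If $g\neq0$, one can also compute:*

1. *$\operatorname{cont}_Z(g)$, for any given $Z$ of constant dimension;*
2. *a list $\mathcal T$ of rational spaces that includes every rational isolated tight space of dimension at most $c$;*
3. *a set $\mathcal A$ of rational forms such that every tight space of dimension at most $c$ lies in the span of at most $ck$ of them;*
4. *$\operatorname{Lin}(g)$ in factored form, and $\operatorname{Ess}(g)$;*
5. *an ABP for $g$ over $\mathbb F$.*

Item 4 replaces Carlini's algorithm [Car06], which is the source of the characteristic restriction in [SSV25].

### 5.1 Sampling and Lifting

*Proof of the zero test and items 1–4.* For constant $m$ we obtain $\rho_\beta g$ densely by interpolation. Let $\beta$ range over a sufficiently large set of polynomial size. By Lemma 3.1, most values of $\beta$ are injective on all spaces of any one family of the sizes considered below.

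The zero test follows from Lemma 4.4 with $Z=0$. For item 1, take $m=\dim Z+k$, pull $\operatorname{cont}_{\rho_\beta Z}(\rho_\beta g)$ back to $\mathbb K[Z]$, and take the majority answer.

**Sampling.** Now take $m=2ck$. Call $\beta$ *good* if $\rho_\beta$ is injective on all $m$-flats. We carry out the following steps for every $\beta$.

By (P1), a space is tight exactly when each of its hyperplanes gives a strictly larger ideal. These ideals are generated in degree at most $d$. After quantifying over a change of basis, this is a comparison of ranks of matrices of polynomial size. So the $t$-dimensional tight spaces of $\rho_\beta g$ are defined by a formula as in Section 3.3. For each $t\le c$, sample them in every chart by Lemma 3.4, with $D$ an upper bound on the number of $ck$-flats.

**Lifting.** Let $\rho_{\beta,j}$ be $\rho_\beta$ with a new variable $y_0$ added to the image of $x_j$. If $\beta$ is good, Corollary 4.6 applies to both substitutions. A sampled basis is then $(\rho_\beta l_1,\dots,\rho_\beta l_t)$ for a unique basis $l_1,\dots,l_t$ of a tight space of $g$.

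There is exactly one tuple $(a_1,\dots,a_t)$ for which the forms $\rho_\beta l_i+a_iy_0$ span a tight space of $\rho_{\beta,j}g$. Its entries are the coefficients of $x_j$ in the $l_i$. Theorem 3.3 finds this tuple. By uniqueness it lies in the field of the sample. Doing this for all $j$ recovers the $l_i$.

We discard failed lifts. We also keep a lifted space $Z$ only if, for most $\beta'$, its image has the same dimension and is tight for $\rho_{\beta'}g$. By Lemma 4.4 this keeps exactly the tight ones.

**Items 2 and 3.** Let $\mathcal T$ consist of the kept spaces that are rational. Item 2 follows from Lemma 3.4 and Corollary 4.6.

For each kept space, put into $\mathcal A$ a basis of the smallest rational space containing it. This is computed by expanding coefficients in a basis of their field over $\mathbb F$. For a $ck$-flat $\Phi$, let $\Phi'$ be the span of $\mathcal A\cap\Phi$. Since flats are rational, every kept space lies in some $\Phi'$.

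Suppose a tight space $Z$ of dimension at most $c$ lies in no $\Phi'$. Fix a good $\beta$ and a chart containing $\rho_\beta Z$. For each $\Phi$, some affine function on the chart vanishes on the subspaces of $\rho_\beta\Phi'$ but not at $\rho_\beta Z$. The product of these functions has degree at most $D$ and vanishes on all samples in the chart. This contradicts Lemma 3.4 and proves item 3.

**Item 4.** The one-dimensional tight spaces are spanned by the linear factors of $g$. There are finitely many, so the rational ones are in $\mathcal T$. Item 1 gives their multiplicities.

Let $X=\operatorname{span}\mathcal A$. By (P3), every tight space lies in $\operatorname{Ess}(g)$, so $X\subseteq\operatorname{Ess}(g)$. Conversely, expand $g$ over $\mathbb K[X]$ in complementary variables. Every coefficient lies in $\langle g\rangle_Z$ for all $Z\subseteq X$, and these spaces pin $g$. The coefficients of nonconstant monomials have degree less than $\deg g$, so they vanish. Thus $X=\operatorname{Ess}(g)$. ∎

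### 5.2 From Content Ideals to a Branching Program

We compute the Taylor coefficients of $g$ along a few directions, one degree at a time. This resembles Hensel lifting and the reconstruction step in [GKSS19].

*Proof of item 5.* Let $\mathcal Z$ consist of the spans of at most $ck$ forms of $\mathcal A$. Let $I_Z\subseteq\mathbb K[y]$ be the ideal generated by $\rho_\beta(\operatorname{cont}_Zg)$. We search for $\beta$ such that $\rho_\beta$ is injective on every $Z\in\mathcal Z$ and the maps
$$\mathbb K[y]_j\longrightarrow\bigoplus_{Z\in\mathcal Z}\mathbb K[y]_j/(I_Z)_j\qquad(j<\deg g)\tag{1}$$
are injective. Both conditions are checked by linear algebra.

Any good $\beta$ satisfying the first condition satisfies the second. Indeed, $\rho_\beta g$ is pinned by its tight spaces of dimension at most $k$. By Corollary 4.6, Lemma 4.4 and item 3, the ideal of each contains some $I_Z$.

Let $A$ be the matrix of $\rho_\beta$, and write $g(x+Ay)=\sum_\gamma\varphi_\gamma(x)y^\gamma$. Then $\varphi_0=g$. The $\varphi_\gamma$ with $|\gamma|=\deg g$ are the known coefficients of $\rho_\beta g$.

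For $Z\in\mathcal Z$, choose a matrix $B_Z$ with $l(AB_Zx)=-l(x)$ for all $l\in Z$. The substitution $x\mapsto x+A(y+B_Zx)$ sends each $l\in Z$ to $\rho_\beta l$. It therefore sends $g$ into $I_Z\mathbb K[x,y]$. The part of degree $j$ in $y$ gives
$$\sum_{|\alpha|=j}\varphi_\alpha y^\alpha\equiv-\sum_{|\gamma|>j}\ \sum_{|\alpha|=j,\ \alpha\le\gamma}\binom\gamma\alpha(B_Zx)^{\gamma-\alpha}\varphi_\gamma\,y^\alpha\pmod{I_Z}.$$

Apply a left inverse of (1). Each $\varphi_\alpha$ becomes a sum of polynomially many terms, each a known product of linear forms times some $\varphi_\gamma$ with $|\gamma|>|\alpha|$. This is an ABP with one node for each $\varphi_\alpha$ and one path for each term.

If $\beta$ lies in an extension $\mathbb F'$, expand every node in a basis of $\mathbb F'$ over $\mathbb F$. This gives an ABP over $\mathbb F$. ∎

All operations in Lemma 4.1 can now be performed on black boxes. Orders of vanishing come from item 1. To divide by a known product $E$ at a point, interpolate along a line through that point in a direction on which $E$ is nonzero.

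## 6 Using Tight Spaces to Isolate a Gate

Let $f=C_1+\dots+C_s$ be a sum of $s\le k$ $r$-gates of equal degree. Write $G_a=\operatorname{Lin}(C_a)$ and $h_a=C_a/G_a$. Let $e_a$ be the divisor of $C_a$, and put $G=\gcd_aG_a$.

A gate is *active* for a flag if its order is least among the gates. The flag *isolates* a gate if no other gate is active.

**Definition 3.** The representation is *$(U,c,R)$-separated* if $U$ contains every $\operatorname{Ess}(h_a)$, and $\operatorname{rank}\pi_W(e_a-e_{a'})\ge R$ whenever $a\ne a'$, $\dim W\le c$ and $W$ avoids $U$.

**Theorem 6.1.** *Given $0\neq f\in\mathcal C(k,d)$, one can compute in polynomial time a list of rational flags of length less than $k$ with the following property. Suppose $f$ has a $(U,2s,R)$-separated representation with $s\le k$ gates. Then for every $X\supseteq U$ with $\dim X\le R-8k^3$, some listed flag of length less than $s$ isolates a gate and has span avoiding $X$.*

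### 6.1 Separated Representations

**Lemma 6.2.** *Let the representation be $(U,c,R)$-separated. Let $W$ avoid $U$, with $\dim W\le c-s$. Put $\bar C_a=(C_a/G_a^W)\bmod W$.*

1. *Suppose $X\supseteq U$, $\dim X<R$, and $W$ avoids $X$. In any nonempty set of the $\bar C_a$, some member is isolated by a flag of fewer than $s$ rational forms that are independent modulo $X+W$.*
2. *If $\dim U<R$, the $\bar C_a$ are linearly independent, and $\operatorname{cont}_W(f)=(G_1^W,\dots,G_s^W)$.*

*Proof.* (1) Let $W'$ be the span of $W$ and the forms chosen so far. Suppose two gates $a,a'$ are still active. The support of $\pi_{W'}(e_a-e_{a'})$ has rank greater than $\dim X$, so it contains the image of a rational form $l\notin X+W'$. No $h_a$ vanishes modulo $W'+\mathbb Kl$, since this space avoids $U$. Appending $l$ gives the two gates different orders, so the active set shrinks.

(2) Apply (1) with $X=U$ to the support of a linear dependency. The isolated term cannot cancel, so there is no dependency.

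Put $J=(G_a^W)_a$, which contains $\operatorname{cont}_W(f)$. Choose linear functionals $\theta_a$ on the polynomials in the variables complementary to $W$, dual to the $\bar C_a$. Extend them $\mathbb K[W]$-linearly. Then $\theta_a(f)\in\operatorname{cont}_W(f)$ and $\theta_a(f)\equiv G_a^W$ modulo $(W)J$. The graded Nakayama lemma gives $J=\operatorname{cont}_W(f)$. ∎

We record two consequences, assuming $\dim U<R$ and $c>s$. First, every linear factor of $f/G$ lies in $U$, by part 2 with $\dim W=1$.

Second, let $\lambda$ be a rational flag of length $t\le c-s$ whose span $W$ avoids $U$. Then
$$\operatorname{lc}_\lambda(f)=\sum_{a\text{ active}}\operatorname{lc}_\lambda(C_a).\tag{2}$$
The terms are $r$-gates with divisors $\pi_We_a$, because $h_a\bmod W$ is an isomorphic copy of $h_a$. This representation is $((U+W)/W,\,c-t,\,R)$-separated.

Call a representation with $s\ge2$ *lopsided at* $X'\supseteq U$ if, after renumbering, $C_1/G\in\mathbb K[X']$. In that case put $B=\sum_{a\ge2}C_a/G$.

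**Lemma 6.3.** *Let the representation be $(U,2s,R)$-separated, with $s\ge2$.*

1. *Suppose it is lopsided at $X'$. For every $X''\supseteq X'$ with $\dim X''\le R-s$, there is a space $W$ of dimension $s-1$ that avoids $X''$ and has $B\in(W)$.*
2. *If $\dim U+r+2s\le R$, then $f$ is not an $r$-gate.*

*Proof.* (1) For $a\ge2$, the support of $e_a-e_1$ has rank at least $R$. Its points outside $X'$ are factors of $G_a/G$. Choose one such factor for each $a$, keeping the choices independent modulo $X''$.

(2) If $f$ is an $r$-gate, then $f/G\in\mathbb K[X]$ for some $X\supseteq U$ of dimension at most $\dim U+r$. Try to choose one factor of each $G_a/G$, keeping them independent modulo $X$. Success would force $f/G=0$, contrary to Lemma 6.2.

So the representation is lopsided at some $X'\supseteq X$ of dimension less than $\dim X+s$. Now $B=f/G-C_1/G$ lies in $\mathbb K[X']$, and (1) forces $B=0$. This again contradicts Lemma 6.2. ∎

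### 6.2 The Lopsided Case

**Lemma 6.4.** *Given $0\neq f\in\mathcal C(k,d)$, one can compute in polynomial time a list of rational flags with the following property. Suppose $f$ has a $(U,2s,R)$-separated representation that is lopsided at $X'$, with $\dim X'\le R-6k^3$. Then some listed flag of length less than $s$ isolates $C_1$ and has span avoiding $X'$.*

*Proof.* Put $g=\operatorname{NonLin}(f)\in\mathcal C(k,d)$. For a finite family $\mathcal Z$ of spaces containing $W$, define
$$\phi_{\mathcal Z}(W)=\sum_{Z\in\mathcal Z}\dim\big(\operatorname{cont}_Z(g)+W\,\mathbb K[Z]\big)_{\le d},$$
where the subscript denotes the part of degree at most $d$.

**The algorithm.** Compute $\mathcal A$ for $g$ by Theorem 5.1, with $c=2k$. For each span $Z_0$ of at most $2k^3$ forms of $\mathcal A$, let $\mathcal Z$ consist of the spaces obtained by adding at most $2k^2$ further forms of $\mathcal A$. This family pins $g$.

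For $W\subseteq Z_0$ of a given dimension, $\phi_{\mathcal Z}(W)$ is the rank of a matrix of polynomial size. Use Theorem 3.3 to compute a list containing the isolated points of each level set. Output a basis of each rational space listed.

**Annihilating spaces.** Call $W$ *annihilating* if $\dim W<s$, $W$ avoids $X'$, and $B\in(W)$. By the independence in Lemma 6.2, the last condition holds exactly when $W$ contains a factor of $G_a/G$ for every $a\ge2$. Any flag spanning such a space isolates $C_1$.

Annihilating spaces exist by Lemma 6.3. Let $W_0$ be one of least dimension $t$. Every annihilating space of dimension $t$ is spanned by factors of the $G_a$. So these spaces are rational and finite in number. We show that $W_0$ is listed.

Write $f/G=Eg$. The factors of $E$ lie in $U$. Given $Z$ with $\dim Z\le4k^3$, Lemma 6.3 provides an annihilating space avoiding $X'+Z$. Let $\tau$ be a linear substitution that kills it and fixes $X'+Z$ pointwise. Then $E\,\tau(g)=C_1/G$. Hence
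$$h:=C_1/(GE)$$
is a polynomial in $\mathbb K[X']$. Since $\tau$ maps $\langle g\rangle_Z$ into itself,
$$\langle h\rangle_Z\subseteq\langle g\rangle_Z\qquad\text{whenever }\dim Z\le4k^3.\tag{3}$$
Also $g=h+B'$, where $B'=B/E$.

**Claim 6.5.** *Let $\mathcal Z$ be a finite family of spaces of dimension at most $4k^3$ that pins $g$. Let $W$ have dimension $t$ and avoid $X'$. If every member of $\mathcal Z$ contains $W+W_0$ and $\phi_{\mathcal Z}(W)=\phi_{\mathcal Z}(W_0)$, then $W$ is annihilating.*

*Proof.* For each $Z\in\mathcal Z$, (3) gives
$$\operatorname{cont}_Z(g)+(W)\supseteq\operatorname{cont}_Z(h)+(W).$$
By (P3), $\operatorname{cont}_Z(h)$ is generated in $\mathbb K[Z\cap X']$. Some automorphism of $Z$ fixes $Z\cap X'$ pointwise and sends $W$ to $W_0$. So the right side has the same Hilbert function for $W$ as for $W_0$.

For $W_0$ the inclusion is an equality, because $B'\in(W_0)$. The hypothesis on $\phi_{\mathcal Z}$ therefore makes it an equality for $W$ and every $Z$. In particular $B'\in\langle h\rangle_Z+(W)$.

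Let $\tau$ be a projection of the space of linear forms that has kernel $W$ and fixes $X'$ pointwise. Then $P=\tau(B')$ lies in every $\langle h\rangle_Z$, and so do its coefficients over $\mathbb K[X']$. By (3) and pinning, the coefficients of degree less than $\deg g$ vanish. Thus $P\in\mathbb K[X']$, and $B'\equiv P\pmod{(W)}$.

Finally, take an annihilating space $W^*$ avoiding $X'+W$. Then $P\in(W+W^*)$. Since $W+W^*$ avoids $X'$, we get $P=0$. So $B\in(W)$. ∎

**$W_0$ lies in one of the spaces $Z_0$.** Let $W_1$ be the span of all intersections of $W_0$ with tight spaces of $g$ of dimension at most $2k$. Suppose $W_1\ne W_0$. Choose a nonzero functional $\psi$ on $W_0$ that kills $W_1$, and a form $l\notin W_0$. The spaces
$$W_\varepsilon'=\{w+\varepsilon\psi(w)l:w\in W_0\},\qquad\varepsilon\in\mathbb K,$$
are distinct, and all but finitely many avoid $X'$.

Consider the finite pinning family of spaces $Z=W_0+\mathbb Kl+\Phi$, where $\Phi$ is a $k$-flat of $g$. Each has dimension at most $2k$ and contains a tight space $Z'$ with the same ideal. Since $W_0\cap Z'\subseteq W_1$, we can extend $\psi$ to $Z$ so that it kills $Z'$.

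For all but at most one $\varepsilon$, the map $z\mapsto z+\varepsilon\psi(z)l$ is an automorphism of $Z$. It preserves $\operatorname{cont}_Z(g)$ and sends $W_0$ to $W'_\varepsilon$. Claim 6.5 now gives infinitely many annihilating spaces of dimension $t$, which is impossible.

Hence $W_1=W_0$. So $W_0$ lies in a sum of at most $k$ tight spaces of dimension at most $2k$, and therefore in one of the spaces $Z_0$.

For this $Z_0$, consider the level set of $\phi_{\mathcal Z}$ through $W_0$. Avoiding $X'$ is an open condition. By Claim 6.5, only finitely many members of the level set satisfy it. So $W_0$ is an isolated point and is listed. ∎

### 6.3 Proof of Theorem 6.1

The algorithm lists the empty flag and the flags of Lemma 6.4. It also computes $\mathcal T$ for $f$, with $c=k$. Whenever two members of $\mathcal T$ intersect in a line $\mathbb Kl$, it recurses on $\operatorname{lc}_l(f)$ and prepends $l$ to the resulting flags. We limit the recursion depth to $k-1$ and discard flags of length at least $k$. This takes polynomial time.

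We induct on $s$. For $s=1$ the empty flag works. Let $s\ge2$. Lemma 6.2 gives $s+1$ isolating flags whose spans are independent modulo $X$. Two of them, $\lambda$ and $\lambda'$, isolate the same gate, say $C_1$. Let $W,W'$ be their spans, and put $X'=X+W+W'$.

If all factors of $G_1/G$ lie in $X'$, the representation is lopsided at $X'$, and Lemma 6.4 applies.

Otherwise let $l\notin X'$ divide $G_1/G$. By Lemma 6.2, a tight space of dimension at most $s$ that avoids $U$ is spanned by factors of the $G_a$. Such spaces are rational and finite in number. Since avoiding $U$ is an open condition, they are isolated, and so they belong to $\mathcal T$.

Put $Z=W+\mathbb Kl$, and take a tight $Z'\subseteq Z$ with the same ideal. Lemma 6.2, applied to both spaces, gives
$$G_1^{Z'}\in(G_1^Z,\dots,G_s^Z).$$
Along the flag $(\lambda,l)$, every element of this ideal has order at least that of $G_1^Z$. A proper divisor of $G_1^Z$ has smaller order. Hence $l\in Z'$.

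Likewise, some member of $\mathcal T$ inside $W'+\mathbb Kl$ contains $l$. These two members intersect exactly in $\mathbb Kl$, so the algorithm recurses on $\operatorname{lc}_l(f)$.

The gate $C_1$ is not active for $l$. By (2), $\operatorname{lc}_l(f)$ has a separated representation with fewer gates. Apply the induction hypothesis to it and to the image of $X$. ∎

## 7 Learning the Circuit from Isolated Gates

The case $k=1$ is Theorem 5.1(4), so assume $k\ge2$. For a given $r$, put
$$u=kr+3k^3L,\qquad M=8u,\qquad\Delta(r)=40k^2u.$$
Then $\Delta(0)=120k^5L$.

### 7.1 Distant Gates Are Separated

Let $W_1,W_2,\dots$ be finitely many independent spaces, and let $\mathcal P$ be a set of points. A point $p\in\mathcal P$ *collides in direction $j$* if $p\in W_j$, or if another point of $\mathcal P$ equals $p$ modulo $W_j$. The next lemma is the isoperimetric argument behind the lower bound for 2-query locally decodable codes [GKST06, DS05].

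**Lemma 7.1.** *If $1\le|\mathcal P|\le4d$, some point of $\mathcal P$ collides in at most $L$ directions.*

*Proof.* Fix a point of $\mathcal P$. Some linear functional is nonzero on it and kills all but at most one of the $W_j$. Keep the points on which the functional is nonzero, and scale them to have value $1$. Apart from the one exceptional direction, a collision in direction $j$ now means that two of these vectors differ by an element of $W_j$.

It suffices to show that among any $N\ge1$ vectors, one has such neighbours in at most $\log_2N$ directions. Suppose two vectors are neighbours in direction $j$. Choose a functional that separates them and kills the other spaces. Its smallest nonempty fibre has at most $N/2$ vectors and is closed under taking neighbours in directions other than $j$. Apply induction to this fibre. ∎

The space $U$ below plays the role of the low-dimensional space that meets all crashing spaces in [SSV25]. Our algorithm never computes it.

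**Lemma 7.2.** *A sum of at most $k$ $r$-gates of degree $d$ at pairwise distance at least $\Delta=\Delta(r)$ is $(U,3k,\Delta/4)$-separated for some $U$ with $\dim U\le u$.*

*Proof.* Fix $e=e_a-e_{a'}$ with $a\neq a'$. Call a space $W$ of dimension at most $3k$ *bad* if $\operatorname{rank}\pi_We<\Delta/4$.

Suppose $W_1,\dots,W_{2L}$ are independent and bad. Let $Z_j$ be the preimage of the span of the support of $\pi_{W_j}e$, so $\dim Z_j<\Delta/4+3k$. Let $Z$ be the span of the points lying in at least $L$ of the $Z_j$. Counting incidences with a basis of such points gives $L\dim Z\le\sum_j\dim Z_j$. Hence $Z^*=Z+\sum_jW_j$ has dimension at most $\Delta/2+6k+6kL<\Delta$.

The part $\mathcal P$ of the support of $e$ outside $Z^*$ is therefore nonempty. Each $p\in\mathcal P$ lies outside more than $L$ of the $Z_j$. For each such $j$, another support point equals $p$ modulo $W_j$, and that point is also outside $Z^*$. This contradicts Lemma 7.1.

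So a maximal independent family of bad spaces spans at most $6kL$ dimensions, and its span meets every bad space. Let $U$ be the sum of these spans over all pairs of gates, together with all the $\operatorname{Ess}(h_a)$. ∎

### 7.2 Gluing Projections with Errors

We use a greedy decoder of the kind used for expander codes and sparse recovery [SiSp96, XH07].

**Lemma 7.3.** *Let $W_1,\dots,W_M$ be independent rational spaces. Let $e$ be the divisor of a product of at most $d$ rational forms. Suppose we are given divisors $v_j$ modulo $W_j$, each supported on at most $d$ rational points, and that $v_j=\pi_{W_j}e$ for all but $M/8$ indices. Then $e$ can be computed in polynomial time.*

*Proof.* Call $j$ *correct* if $v_j=\pi_{W_j}e$. For $j\ne j'$ and support points $q$ of $v_j$ and $q'$ of $v_{j'}$, intersect $\mathbb Kq+W_j$ with $\mathbb Kq'+W_{j'}$. The one-dimensional intersections are our *candidates*.

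Every support point $p$ of $e$ is a candidate. By independence there are correct $j\neq j'$ with $p\notin W_j+W_{j'}$. Since $e\ge0$, the point $p$ appears in both projections.

Start with $\hat e=0$. Look for a candidate $p$ and an integer $a\ne0$ such that, for at least $3M/4$ indices $j$, we have $p\notin W_j$ and $(v_j-\pi_{W_j}\hat e)(p)=a$. Add $a$ to $\hat e(p)$, and repeat while possible.

The total support size of the divisors $\pi_{W_j}(e-\hat e)$, over correct $j$, starts at no more than $Md$. Each step removes at least $5M/8$ support points and creates at most $M/4$. So there are fewer than $3d$ steps, and $e-\hat e$ always has at most $4d$ support points.

If $\hat e\ne e$, Lemma 7.1 gives a support point $p$ of $e-\hat e$ that collides in at most $L\le M/8$ directions. Then $p$ and $a=(e-\hat e)(p)$ allow another step. So the process ends with $\hat e=e$. ∎

### 7.3 Learning One Gate

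**Lemma 7.4.** *Fix a constant $\kappa$. Given $r$ and a nonzero $f\in\mathcal C(\kappa,D)$ of degree $d$, one can compute in polynomial time a list of black boxes for degree-$d$ $r$-gates in $\mathcal C(\kappa,D+d)$. If moreover $f\in\mathcal C(k,d)$ is a sum of at most $k$ degree-$d$ $r$-gates at pairwise distance at least $\Delta(r)$, then one of these gates is listed.*

*Proof.* We stop the algorithms of Theorem 6.1 and Lemma 7.3 if they exceed their time bounds. All other computations use Theorem 5.1 with parameters $(\kappa,D+d)$, so they are correct on every allowed input.

1. List $f$ itself if it is an $r$-gate.
2. For each flag $\lambda$ from Theorem 6.1, put $P_\lambda=\operatorname{lc}_\lambda(f)$. Keep $\lambda$ if $P_\lambda$ is an $r$-gate. Record its span $W_\lambda$, the divisor $v_\lambda$ of $P_\lambda$, and the preimage $N_\lambda\supseteq W_\lambda$ of $\operatorname{Ess}(\operatorname{NonLin}P_\lambda)$.
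3. For each kept flag $\lambda_0$, greedily choose kept flags $\lambda_1,\dots,\lambda_M$. We require that the spans $W_0,\dots,W_M$ are independent, and that $v_{\lambda_j}$ and $v_{\lambda_0}$ have the same projection modulo $W_0+W_j$.
4. Apply Lemma 7.3 to $v_{\lambda_1},\dots,v_{\lambda_M}$. Let $\hat G$ be the product of linear forms with the resulting divisor.
5. For each $j\ge1$, choose a rational projection $A$ of $\mathbb K^n$ onto $W_0^\perp$ that preserves the forms in $N_{\lambda_0}\cap N_{\lambda_j}$. List
$$\hat C=\hat G\cdot\Big(\frac{P_{\lambda_0}}{\operatorname{lc}_{\lambda_0}\hat G}\circ A\Big)$$
if the quotient is a polynomial and $\hat C$ is an $r$-gate of degree $d$.

We abandon a choice whenever a step is impossible. By Lemma 4.1, all listed gates lie in $\mathcal C(\kappa,D+d)$.

Now assume the second hypothesis. Step 1 handles a single gate, so suppose there are at least two. Take $U$ from Lemma 7.2, and put $R=\Delta(r)/4=10k^2u$. By (2) and Lemma 6.3(2), a flag from Theorem 6.1 whose span avoids $U$ is kept exactly when it isolates a gate.

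Some gate $C_a$ has the following property: for every space $X$ of dimension at most $kM$, a kept flag isolates $C_a$ and has span avoiding $U+X$. Otherwise, take a counterexample $X_a$ for each gate. The space $U+\sum_aX_a$ has dimension at most $u+k^2M\le R-8k^3$, which contradicts Theorem 6.1.

Consider the iteration in which $\lambda_0$ isolates this $C_a$ and $W_0$ avoids $U$. By the property above, the greedy choice in Step 3 reaches $M$ flags.

For all but at most $u=M/8$ indices $j\ge1$, the space $W_0+W_j$ avoids $U$. Indeed, each exception gives a vector of $U$ with a nonzero component in $W_j$, and these vectors are linearly independent.

For a non-exceptional $j$, the flag $\lambda_j$ isolates some gate $C_{a'}$. Step 3 gives $\pi_{W_0+W_j}(e_a-e_{a'})=0$, so separation forces $a'=a$. By Lemma 7.3, $\hat G$ is a scalar multiple of $G_a$.

For the same $j$, the spaces $W_0$, $W_j$ and $\operatorname{Ess}(h_a)$ are independent. Hence $N_{\lambda_0}\cap N_{\lambda_j}=\operatorname{Ess}(h_a)$, and the projection $A$ exists. Since $P_{\lambda_0}=\operatorname{lc}_{\lambda_0}(G_a)\cdot(h_a\bmod W_0)$, we get $\hat C=C_a$. ∎

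### 7.4 Proof of Theorem 1.1

**Clustering.** Put $r_0=0$ and $r_{j+1}=\Delta(r_j)+2r_j$. Then $r_{k-1}\le k^{O(k)}L$.

For the analysis, start with the gates $T_1,\dots,T_k$ and $j=0$. If two current gates have distance less than $\Delta(r_j)$, replace them by their sum and increase $j$. That sum is a product of common linear factors times a polynomial in at most $r_{j+1}$ forms. So it is an $r_{j+1}$-gate, or it is zero and we drop it.

The process ends at some $j\le k-1$, with $r_j$-gates at pairwise distance at least $\Delta(r_j)$. Any sum of these gates is a subsum of the $T_i$, and so lies in $\mathcal C(k,d)$. In case 1 no merge occurs. In case 2 at most $k-1$ gates remain.

**The search.** For each $j\le k-1$, run the following search to depth $k$, starting from $f$. If the current polynomial is zero, record the gates subtracted so far. Otherwise apply Lemma 7.4 with $r=r_j$, and branch on subtracting each listed gate.

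By Lemma 4.1, every polynomial on every branch lies in $\mathcal C(2^kk,3^kd)$. The zero test of Theorem 5.1 is therefore always correct, and every recorded representation equals $f$. By Lemma 7.4, the clustered representation is among those recorded. The depth is constant, so the total time is polynomial. Over number fields this includes the growth of bit sizes.

**The output.** If some recorded representation consists of $k$ products of linear forms at pairwise distance at least $\Delta(0)$, output it.

Such a representation must consist of $T_1,\dots,T_k$. To see this, subtract it from $\sum_iT_i$ and split the resulting identity into minimal ones. Since $\Delta(0)>12k^2\log_2(2d)$, Theorem 3.2 allows at most one recorded gate in each. Each of the $k$ identities that contains a recorded gate also contains some $T_i$, and hence exactly one. So this output occurs precisely in case 1, and it is correct.

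In case 2, output a recorded representation with at most $k-1$ gates. For each gate, Theorem 5.1 gives the linear factors, a basis of the essential space of the nonlinear part, and an ABP for that part. A linear change of variables expresses the ABP in this basis. ∎

## 8 Future Work

Proper learning remains open when some gates are close, even for $k=2$. An intermediate goal is to replace the branching programs in Theorem 1.1 by polynomial-size depth-3 circuits in small characteristic. It would also be interesting to obtain a running time whose exponent is independent of $k$, and to extend content ideals to products of bounded-degree polynomials over finite fields.
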